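# Matching Bounds for the Worst-Case $L_1$ Deviation of the Empirical Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be the largest probability, over all distributions on $a$ symbols, that the empirical distribution of $m$ independent samples lies at $L_1$ distance at least $\epsilon$ from the true one. We determine $W$ up to a constant factor for all $a\ge2$, $m\ge1$ and $0<\epsilon\le2-\eta$, the constant depending only on $\eta>0$. The answer is $e^{-J}/(1+\sqrt J+\min\{J,a\log a\}/\sqrt a)$, where $J$ is the value of a concave maximization in three variables. We also prove a distribution-dependent bound with no unspecified constants. It implies the inequality of Weissman, Ordentlich, Seroussi, Verdú and Weinberger, and it gives $W\le e^{-J}$.

**Key words:** $L_1$ distance, empirical distribution, large deviations, large alphabets, Chernoff bound, Poissonization, anti-concentration.

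## 1 Preliminaries

Fix an alphabet $\mathcal A=\{1,\dots,a\}$ with $a\ge2$, and draw $m$ independent samples from a distribution $P$ on $\mathcal A$. If the symbol $k$ occurs $N_k$ times, the empirical distribution is $\hat P(k)=N_k/m$. We write $\|P-\hat P\|_1=\sum_k|P(k)-\hat P(k)|$ and

$$W=W(a,m,\epsilon)=\sup_P\Pr(\|P-\hat P\|_1\ge\epsilon).$$

Logarithms are natural. The binary divergence is $D_B(p_1\|p_2)=p_1\log\frac{p_1}{p_2}+(1-p_1)\log\frac{1-p_1}{1-p_2}$, taken to be infinite for $p_1>1$. Vajda's function [2, 3] is

$$L(\epsilon)=\min_{0\le p\le1}D_B(p+\epsilon/2\,\|\,p),$$

and $L(\epsilon)\ge\epsilon^2/2$ by Pinsker's inequality. As in [1], put $\varphi(p)=\frac1{1-2p}\log\frac{1-p}p$, $\varphi(1/2)=2$, and $\pi_P=\max_A\min\{P(A),1-P(A)\}$.

Let $Y_\mu$ be a Poisson variable with mean $\mu$, and let $\psi(x)=e^x-1-x$. For $u,v\ge0$ we always write

$$\lambda=u+v,\qquad\bar\psi=\max\{\psi(u),\psi(-v)\},$$

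and we define

$$f_\mu(y)=e^{u(y-\mu)_++v(\mu-y)_+},\qquad\Lambda_\mu=\Lambda_\mu(u,v)=\log Ef_\mu(Y_\mu).\tag{1}$$

With $\rho_\mu^+=\Pr(Y_{\mu e^u}>\mu)$ and $\rho_\mu^-=\Pr(Y_{\mu e^{-v}}\le\mu)$, this reads

$$e^{\Lambda_\mu}=e^{\mu\psi(u)}\rho_\mu^++e^{\mu\psi(-v)}\rho_\mu^-.\tag{2}$$

Since $f_\mu(y)=\max\{e^{u(y-\mu)},e^{v(\mu-y)}\}$, we have

$$\mu\bar\psi\le\Lambda_\mu\le\mu\bar\psi+\log2.\tag{3}$$

The exponent in our results is $J=m\,I(a/m,\epsilon)$, where

$$I(r,\epsilon)=\sup_{u,v\ge0,\ \theta\ge\bar\psi}\Big\{\frac{\lambda\epsilon}2-\theta-r\sup_{\mu\ge0}\big[\Lambda_\mu(u,v)-\theta\mu\big]\Big\}.\tag{4}$$

The objective is concave in $(u,v,\theta)$, and the inner supremum lies in $[0,\log2]$ by (3). Taking $u=v=\theta=0$ shows that $J\ge0$.

A number $\eta\in(0,1]$ is fixed throughout. The letters $c,C$ denote positive constants that depend only on $\eta$ and may change between occurrences. The same applies to the constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$.

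## 2 Results

Weissman, Ordentlich, Seroussi, Verdú and Weinberger [1, Theorem 2.1] proved that

$$\Pr(\|P-\hat P\|_1\ge\epsilon)\le(2^a-2)e^{-m\min_AD_B(P(A)+\epsilon/2\|P(A))}\le(2^a-2)e^{-m\varphi(\pi_P)\epsilon^2/4}.\tag{5}$$

Our first theorem gives a family of bounds, one member of which already implies (5).

**Theorem 2.1** *For every distribution $P$ on $\mathcal A$, every $B\subseteq\mathcal A$, and all $m\ge1$ and $\epsilon>0$,*

$$\Pr(\|P-\hat P\|_1\ge\epsilon)\le\sum_{A\subseteq B}\inf_{u,v\ge0}\exp\Big\{-\frac{\lambda m\epsilon}2+mP(A)\psi(u)+mP(B\setminus A)\psi(-v)+\sum_{k\notin B}\Lambda_{mP(k)}\Big\}.\tag{6}$$

*For $B=\mathcal A$, the right side is at most the middle expression in (5). For $B=\emptyset$, it is at most $e^{-J}$, so that $W\le e^{-J}$.*

The main result identifies the best bound that holds uniformly in $P$.

**Theorem 2.2** *For all $a\ge2$, $m\ge1$ and $0<\epsilon\le2-\eta$,*

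$$W(a,m,\epsilon)\asymp\frac{e^{-J}}{1+\sqrt J+\min\{J,\,a\log a\}/\sqrt a}.\tag{7}$$

*The implied constants depend only on $\eta$. In particular, they are absolute for $\epsilon\le1$.*

The last theorem compares $J$ with the worst-case exponent of (5).

**Theorem 2.3** *Let $a\ge2$, $m\ge1$, $0<\epsilon\le2-\eta$ and $x=m\epsilon^2/a$. Then*

$$c\,a\,e^{-Cx}\le J-\big(mL(\epsilon)-a\log2\big)\le C\,(1+a\,e^{-cx}).\tag{8}$$

*Moreover, there is a constant $C_0=C_0(\eta)$ such that, whenever $m\epsilon^2\ge C_0\,a\log a$,*

$$W(a,m,\epsilon)\asymp\frac{2^a\,e^{-mL(\epsilon)}}{\epsilon\sqrt m+\sqrt a\,\log a}.\tag{9}$$

Section 3 relates these statements to earlier work, and Section 4 contains the proofs.

## 3 Discussion

The supremum over $P$ of the middle expression in (5) is $(2^a-2)e^{-mL(\epsilon)}$. This already refines the Bretagnolle–Huber–Carol bound $2^ae^{-m\epsilon^2/2}$ [4, Proposition A.6.6]. For $\epsilon\le2-\eta$, our theorems measure how much it still loses. When $m\epsilon^2$ is of order $a$, it exceeds $W$ by a factor exponential in $a$. When $m\epsilon^2\ge C_0a\log a$, it exceeds $W$ by a factor of order $\epsilon\sqrt m+\sqrt a\log a$.

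Several other finite-sample bounds are known. Devroye [5] obtained $3e^{-m\epsilon^2/25}$ for $\epsilon<1$ and $m\epsilon^2\ge20a$. McDiarmid's inequality, with an estimate of the mean, gives $\exp\{-m(\epsilon-\sqrt{a/m})_+^2/2\}$; see Berend, Harremoës and Kontorovich [6]. Mardia, Jiao, Tánczos, Nowak and Weissman [7] improved on (5) for large alphabets by bounding the tail of the divergence and applying a Pinsker inequality. Further tail bounds for the divergence are due to Agrawal [8] and to Guo and Richardson [9].

In the range of Theorem 2.2, no bound that holds uniformly in $P$ can improve on (7) by more than a constant factor. The earlier bounds, in contrast, can all be exponentially loose at once. Fix $x=m\epsilon^2/a\ge2$, and let first $m$ and then $a$ tend to infinity. The worst-case exponent per symbol in (5) is $x/2-\log2$. This exceeds Devroye's $x/25$ and McDiarmid's $(\sqrt x-1)^2/2$. It also exceeds $(x-1-\log x)/2$, which is the most that the chi-square limit allows an argument through the divergence. By (8), $J/a$ exceeds $x/2-\log2$ by a further positive constant.

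Among asymptotic results, the closest is that of Beirlant, Devroye, Györfi and Vajda [10]. They found the exponent $L(\epsilon)$ for fine partitions whose number of cells grows slowly compared with $m$. Mirakhmedov [11] treats large deviations of additive multinomial statistics for prescribed distributions whose largest probability tends to zero. Theorem 2.2 gives the worst-case exponent at every ratio: if $\epsilon\in(0,2)$ is fixed and $a/m\to r\in[0,\infty)$, then $-m^{-1}\log W\to I(r,\epsilon)$.

Several ingredients of the proofs are classical. Combining an exponential tilt with a local limit estimate is the method of Bahadur and Ranga Rao [12], and it accounts for the term $\sqrt J$ in (7). Representing multinomial counts as conditioned Poisson variables is standard, and the elementary Proposition 4.1 may well be folklore. Dang, McKelvie, Valiant and Wang [13] optimize Poissonized Chernoff bounds against a worst-case distribution in hypothesis testing. We use the argument of [1] to discard sets of very small or very large probability.

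The remaining work is to control the prefactor uniformly in $P$, including distributions with large atoms, and to construct a distribution that attains it. Under the optimal tilt, each count is a mixture of a law above its mean and a law below it. The choices between these two laws must nearly balance, because the counts sum to $m$. The probability of this balance produces the last term in the denominator of (7).

Theorem 2.2 concerns the supremum over $P$, and (6) can be much smaller for a particular $P$. We have not computed the constants in (7), and we make no claim that they stay bounded as $\eta\to0$.

## 4 Proofs of main theorems

Write $t=m\epsilon/2$ and $\mu_k=mP(k)$. The event of interest is $\{T\ge t\}$, where

$$T=\sum_k(N_k-\mu_k)_+=\sum_k(\mu_k-N_k)_+=\tfrac m2\|P-\hat P\|_1.$$

Given $u,v\ge0$, define the tilted law

$$Q_\mu(y)=e^{-\Lambda_\mu}f_\mu(y)\Pr(Y_\mu=y)=\begin{cases}e^{\mu\psi(u)-\Lambda_\mu}\Pr(Y_{\mu e^u}=y),&y>\mu,\\ e^{\mu\psi(-v)-\Lambda_\mu}\Pr(Y_{\mu e^{-v}}=y),&y\le\mu.\end{cases}\tag{10}$$

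Let $q_\mu$ be its mass on $\{y>\mu\}$. Let $Y_\mu^+$ and $Y_\mu^-$ have the law $Q_\mu$ conditioned on $\{y>\mu\}$ and on $\{y\le\mu\}$ respectively, with $Y_0^+=1$. Put $\alpha_\mu=EY_\mu^+-\mu$ and $\beta_\mu=\mu-EY_\mu^-$.

Given also $\theta\ge\bar\psi$, put $h(\mu)=\Lambda_\mu-\theta\mu$ and $H=\sup_{\mu\ge0}h(\mu)$. With $\gamma_+=\theta-\psi(u)\ge0$ and $\gamma_-=\theta-\psi(-v)\ge0$,

$$e^{h(\mu)}=e^{-\gamma_+\mu}\rho_\mu^++e^{-\gamma_-\mu}\rho_\mu^-.\tag{11}$$

The two summands are at most $1$ and are in the ratio $q_\mu:(1-q_\mu)$. For $J>0$ we also set

$$\ell=\min\{J/a,\log a\},\qquad\Gamma=1+\ell\sqrt{a/J}\le1+\sqrt\ell.$$

When $J\ge1$, the denominator in (7) is $\asymp\sqrt J\,\Gamma$.

We need five propositions, whose proofs are deferred to Appendix A. Except in Theorem 2.1 and Proposition 4.2(a), we assume $\epsilon\le2-\eta$.

**Proposition 4.1** *If $g_1,\dots,g_a$ are positive log-convex functions on $\{0,1,2,\dots\}$, then $E\prod_kg_k(N_k)\le\prod_kEg_k(Y_{\mu_k})$.*

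**Proposition 4.2**

(a) *For $p\in[0,1]$, $\ \sup_{u,v\ge0}[\lambda\epsilon/2-p\psi(u)-(1-p)\psi(-v)]=D_B(p+\epsilon/2\|p)$.*

(b) *If $\bar\psi\le\lambda\epsilon/2$, then $\lambda\lesssim\epsilon$. Also, $\max_{u,v\ge0}[\lambda\epsilon/2-\bar\psi]=L(\epsilon)\lesssim\epsilon^2$, and $mL(\epsilon)-a\log2\le J\le mL(\epsilon)$.*

(c) *If $J>0$, then $a\lesssim m\epsilon^2$.*

**Proposition 4.3** *Suppose $\lambda\lesssim1$. The following hold uniformly in $\mu\ge0$.*

(a) *$\rho_\mu^-\gtrsim1$, $\ \rho_\mu^+\gtrsim\min\{\mu,1\}$, and $1-\rho_\mu^+\gtrsim e^{-C\lambda^2\mu}$. If $\mu\le1$, then $q_\mu\asymp\mu$ and $1-q_\mu\asymp1$.*

(b) *$0\le\alpha_\mu-\mu(e^u-1)\lesssim\sqrt{1+\mu}$ and $|\beta_\mu-\mu(1-e^{-v})|\lesssim\sqrt\mu$.*

(c) *The laws of $Y_\mu^\pm$ are log-concave, with third absolute central moments $\lesssim(1+\mu)^{3/2}$. Moreover $\operatorname{Var}Y_\mu^+\gtrsim\mu$, and $\operatorname{Var}Y_\mu^-\gtrsim\mu$ if $\mu\ge1$.*

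(d) *If $u\asymp v$, then $1-\rho_\mu^\pm\le e^{-\kappa\lambda^2\mu}$ for a constant $\kappa>0$, and*

$$\lambda^2\mu\min\{\mu,1\}\lesssim uq_\mu\alpha_\mu+v(1-q_\mu)\beta_\mu-\Lambda_\mu\lesssim\lambda^2\mu.$$

**Proposition 4.4** *In (a) and (b), $Z$ is a sum of independent integer-valued log-concave variables, with mean $\bar z$ and variance $\sigma^2>0$.*

(a) *For every integer $n$, $\ \Pr(Z=n)\lesssim\sigma^{-1}\big(1+(n-\bar z)^2/\sigma^2\big)^{-1}$.*

(b) *For every $K\ge1$ there is $\delta_K>0$ with the following property. If the third absolute central moments of the summands add up to at most $\delta_K\sigma^3$, then $\Pr(Z=n)\ge\delta_K/\sigma$ for all integers $n$ with $|n-\bar z|\le K\sigma$.*

(c) *Suppose that $n$ of the terms in a sum of independent real variables take two values at distance at least $d$, each with probability $\gtrsim1$. Then the sum falls in any given interval of length $s$ with probability $\lesssim(1+s/d)/\sqrt n$.*

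The last proposition describes a nearly optimal solution of (4) and of its dual. A subscript $j$ on $\Lambda,q,\alpha,\beta$ means evaluation at $\mu=\nu_j$.

**Proposition 4.5** *Suppose $J\ge1$. There are $u,v>0$ and $\theta\ge\bar\psi$ such that*

$$u\asymp v\asymp\sqrt{J/m}\lesssim\epsilon,\qquad\lambda t-\theta m-aH=J+O(1),\tag{12}$$

$$\log2-H\lesssim e^{-cJ/a}+1/a.\tag{13}$$

*For these parameters there are nonnegative numbers $b_+,b_-$ and $w_j,\nu_j$ $(1\le j\le4)$ such that*

$$\sum_jw_j=a,\qquad\sum_jw_j\nu_j+b_++b_-=m,\qquad\lambda^2\nu_j\lesssim1+\ell,\tag{14}$$

$$\sum_jw_jq_j\alpha_j+b_+(e^u-1)=t=\sum_jw_j(1-q_j)\beta_j+b_-(1-e^{-v}),\tag{15}$$

$$\lambda t-\sum_jw_j\Lambda_j-b_+\psi(u)-b_-\psi(-v)=J+O(1).\tag{16}$$

**Proof of Theorem 2.1:** Split the event $\{T\ge t\}$ according to the value $A$ of the set $\{k\in B:N_k>\mu_k\}$. For fixed $A,u,v$, let $g_k(y)$ equal $e^{u(y-\mu_k)}$ for $k\in A$, $e^{v(\mu_k-y)}$ for $k\in B\setminus A$, and $f_{\mu_k}(y)$ for $k\notin B$. These functions are log-convex. On the part of the event indexed by $A$, we have $\prod_kg_k(N_k)=e^{\lambda T}\ge e^{\lambda t}$. Markov's inequality and Proposition 4.1 give (6).

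For $B=\mathcal A$, Proposition 4.2(a) shows that the term indexed by $A$ equals $e^{-mD_B(P(A)+\epsilon/2\|P(A))}$. This vanishes for $A=\emptyset$ and $A=\mathcal A$, which gives the comparison with (5). For $B=\emptyset$, use $\sum_k\Lambda_{\mu_k}\le\theta m+aH$ and optimize over $u,v,\theta$. □

**Proof of Theorem 2.2, upper bound:** For $J<1$ the right side of (7) is $\asymp1$, so assume $J\ge1$. By Proposition 4.2, $a+J\lesssim m\epsilon^2\lesssim m$. Take $u,v,\theta$ from Proposition 4.5, fix $P$, and let $S=\{k:N_k>\mu_k\}$.

For a constant $p_0\in(0,1/2)$, let $\mathcal E$ be the event $\{p_0\le P(S)\le1-p_0\}$. By [1, (16) and Propositions 4.1–4.3], any set $A$ with $\min\{P(A),1-P(A)\}\le p_0$ satisfies

$$\Pr\big(\hat P(A)-P(A)\ge\epsilon/2\big)\le e^{-m\varphi(p_0)\epsilon^2/4}.$$

Since $\varphi(p)\to\infty$ as $p\to0$, we can fix $p_0$ so that

$$\Pr(T\ge t,\ \mathcal E^c)\le2^ae^{-m\varphi(p_0)\epsilon^2/4}\le e^{-2J-a}\lesssim\frac{e^{-J}}{\sqrt J\,\Gamma}.$$

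To treat $\mathcal E$, let $Q$ be the measure under which the $N_k$ are independent with laws $Q_{\mu_k}$. Put $U=\sum_k(N_k-\mu_k)_+$ and $V=\sum_k(\mu_k-N_k)_+$. The multinomial law is that of independent Poisson counts conditioned to have sum $m$, that is, conditioned on $U=V$. Hence

$$\Pr(T\ge t,\ \mathcal E)=\frac{e^{\sum_k\Lambda_{\mu_k}-\lambda t}}{\Pr(Y_m=m)}\,E_Q\big[e^{-\lambda(V-t)};\,U=V\ge t,\ \mathcal E\big]\lesssim\frac{m}{\sqrt J}\,e^{-J-\Delta}R,$$

where

$$\Delta=\sum_k\big(H-h(\mu_k)\big)\ge0,\qquad R=\sup_yQ\big(U=V\in[y,y+1),\ \mathcal E\big).$$

Here we used (12), $\Pr(Y_m=m)\asymp m^{-1/2}$, and $\sum_{n\ge0}e^{-\lambda n}\lesssim1/\lambda$. It remains to prove

$$e^{-\Delta}R\lesssim\frac1{m\Gamma}.\tag{17}$$

Under $Q$ and given $S$, the variables $U$ and $V$ are independent. Each is a translate of a sum of independent integer-valued log-concave variables. The conditional mean of $U$ is $\alpha(S)=\sum_{k\in S}\alpha_{\mu_k}$. On $\mathcal E$, its conditional variance is $\asymp m$, by Proposition 4.3(c) and $a\lesssim m$.

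*Case 1: $\sum_{k:\mu_k<1}\mu_k>p_0m/2$.* Then $a\gtrsim m\gtrsim J$, so $\Gamma\lesssim1$. At least $p_0m/4$ symbols satisfy $p_0m/(4a)\le\mu_k<1$, and for these $\mu_k\asymp1$. Each of them contributes $\mu_k1(N_k=0)$ to $V$, and both values of this term have probability $\gtrsim1$. Applying Proposition 4.4(a) to $U$ given $(S,V)$, and then Proposition 4.4(c) to $V$, we get

$$R\lesssim m^{-1/2}\sup_yQ\big(V\in[y,y+1)\big)\lesssim1/m.$$

*Case 2: $\sum_{k:\mu_k<1}\mu_k\le p_0m/2$.* Now the conditional variance of $V$ is also $\asymp m$ on $\mathcal E$. Proposition 4.4(a), applied to both variables, gives

$$mR\lesssim\sup_yE_Q\Big(1+\frac{(y-\alpha(S))^2}m\Big)^{-1}\lesssim\sup_yQ\big(|\alpha(S)-y|\le\sqrt m\big)\le1.\tag{18}$$

This proves (17) when $\ell$ is bounded, so assume that $\ell$ exceeds a large constant. With a small constant $c_1$ fixed below, call $k$ *regular* if $\lambda^2\mu_k\ge c_1\ell$ and $1/4\le q_{\mu_k}\le3/4$.

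Suppose at least $a/2$ symbols are regular. They have $\alpha_{\mu_k}\gtrsim\lambda\mu_k\gtrsim\ell/\lambda$. By Proposition 4.4(c), the last supremum in (18) is

$$\lesssim\min\Big\{1,\ \frac{1+\lambda\sqrt m/\ell}{\sqrt a}\Big\}\lesssim\min\Big\{1,\ \frac1{\sqrt a}+\frac1{\Gamma-1}\Big\}\lesssim\frac1\Gamma,$$

and (17) follows.

Suppose instead that more than $a/2$ symbols are not regular. By (11) and Proposition 4.3(a), each of them satisfies

$$e^{h(\mu_k)}\le\max\{4/3,\ 2-ce^{-Cc_1\ell}\}.$$

By (13), $\log2-H\lesssim e^{-c_2\ell}$ for a constant $c_2\in(0,1]$. Choose $c_1$ so that $Cc_1\le c_2/2$. Since $\ell$ is large, each of these symbols has $H-h(\mu_k)\gtrsim e^{-c_2\ell/2}\ge a^{-1/2}$. Thus $\Delta\gtrsim\sqrt a$ and $e^{-\Delta}\lesssim1/\Gamma$. Together with (18), this proves (17). □

**Proof of Theorem 2.2, lower bound:** In Steps 1–3 we assume that $J\ge J_0$, and that either $a=2$ or $a\ge a_0$. The large constants $J_0$ and $a_0$ are chosen after all the other constants in these steps. We use the parameters of Proposition 4.5.

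*Step 1: the distribution.* Put $n_j=(\lfloor w_j\rfloor-2)_+$ and $w_j'=w_j-n_j\in[0,3)$, and let

$$m_+=b_++\sum_jw_j'q_j\nu_j,\qquad m_-=b_-+\sum_jw_j'(1-q_j)\nu_j.$$

For each $j$, let $P$ have a group of $n_j$ symbols of probability $\nu_j/m$. Give it two further symbols, of probabilities $m_+/m$ and $m_-/m$. By (14), this defines a distribution on at most $a$ symbols.

Let $Q$ make all counts independent, with law $Q_{\nu_j}$ in group $j$. The counts $N_+$ and $N_-$ of the two further symbols are taken to be Poisson with means $m_+e^u$ and $m_-e^{-v}$. With sums over the grouped symbols, put

$$U=N_+-m_++\sum_k(N_k-\mu_k)_+,\qquad V=m_--N_-+\sum_k(\mu_k-N_k)_+.$$

The density of $Q$ with respect to the untilted Poisson law is $e^{uU+vV-G}$, where $G=\sum_jn_j\Lambda_j+m_+\psi(u)+m_-\psi(-v)$.

By (10), $q_\mu e^{\Lambda_\mu}\le e^{\mu\psi(u)}$ and $(1-q_\mu)e^{\Lambda_\mu}\le e^{\mu\psi(-v)}$. Averaging the logarithms with weights $q_\mu$ and $1-q_\mu$ gives

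$$\Lambda_\mu\le\mu q_\mu\psi(u)+\mu(1-q_\mu)\psi(-v)+\log2.$$

Hence (16) implies $G\ge\lambda t-J-O(1)$.

Let $\mathcal I=[t,\,t+2+1/\lambda]$, an interval of length $\asymp1/\lambda\lesssim\sqrt m$. On $\{U=V\}$ the counts sum to $m$ and $T\ge U$. Therefore $W\gtrsim\sqrt m\,e^{-J}Q(U=V\in\mathcal I)$, and it suffices to show that

$$Q(U=V\in\mathcal I)\gtrsim\frac1{\lambda m\Gamma}.\tag{19}$$

*Step 2: conditional local estimates.* From $\lambda^2\asymp J/m$ and (14),

$$\frac{\nu_j}m\lesssim\frac1J+\frac1a,\qquad\lambda\nu_j\le C_1\sqrt m,\qquad\lambda\nu_j\sqrt{n_j}\lesssim\Gamma\sqrt m,\tag{20}$$

for a constant $C_1$. The second bound uses $\ell^2\le(J/a)\log a\le J$. The third uses $n_j\nu_j\le m$ if $\ell\le1$, and $n_j\le a$ if $\ell>1$.

Since $w_j'<3$ and $w_j'\nu_j\le m$, we have $w_j'\sqrt{1+\nu_j}\lesssim\sqrt m$. So (15) and Proposition 4.3(b) show that $E_QU$ and $E_QV$ are both $t+O(\sqrt m)$.

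Next, set

$$s_+=m_++\sum_jn_jq_j\nu_j=b_++\sum_jw_jq_j\nu_j,\qquad s_-=m-s_+.$$

Proposition 4.3(a) gives $q_\mu\sqrt{1+\mu}\lesssim\sqrt{q_\mu\mu}$. Thus (15), Proposition 4.3(b) and the Cauchy–Schwarz inequality yield

$$m\epsilon\lesssim\epsilon s_\pm+\sqrt{as_\pm}\lesssim\epsilon\sqrt{ms_\pm}.$$

It follows that $s_+\gtrsim m$ and $s_-\gtrsim m$.

Let $z_j$ be the number of counts in group $j$ that exceed $\nu_j$. The $z_j$ are independent binomial variables with variances $\sigma_j^2=n_jq_j(1-q_j)$. Put $\xi_j=z_j-n_jq_j$. Given $\xi=(\xi_j)$, the variables $U$ and $V$ are independent and take values in the same translate of $\mathbb Z$. Their conditional means are $E_QU+\sum_j\alpha_j\xi_j$ and $E_QV-\sum_j\beta_j\xi_j$.

For a constant $K$ fixed in Step 3, call $\xi$ *typical* if

$$|\xi_j|\le K\sqrt{n_j}\ \text{ for all }j,\qquad\lambda\Big|\sum_j\nu_j\xi_j\Big|\le K\sqrt m.$$

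For typical $\xi$, both conditional means are $t+O(\sqrt m)$, by Proposition 4.3(b) and $n_j(1+\nu_j)\lesssim m$. Both conditional variances are $\lesssim m$, and for large $J_0$,

$$\operatorname{Var}(U\mid\xi)\gtrsim s_++\sum_j\nu_j\xi_j\ge s_+-O(m/\sqrt J)\gtrsim m.$$

Write $N_+$ as a sum of $m$ independent Poisson variables with bounded means. By Proposition 4.3(c) and (20), the third absolute central moments of the summands of $U$, given $\xi$, total at most $Cm^{3/2}\sqrt{1/J+1/a}$. For $a=2$ all $n_j$ vanish, and the term $1/a$ is absent. So Proposition 4.4(b) applies once $J_0$ and $a_0$ are large. For typical $\xi$ it gives

$$Q(U=y\mid\xi)\gtrsim m^{-1/2}\quad\text{for every lattice point }y\in\mathcal I.\tag{21}$$

*Step 3: proof of (19).* There are two cases.

*Case 1: $m_-+\sum_{j:\nu_j\ge1}n_j(1-q_j)\nu_j\ge s_-/2$.* For typical $\xi$,

$$\operatorname{Var}(V\mid\xi)\gtrsim\frac{s_-}2-\Big|\sum_j\nu_j\xi_j\Big|-\sum_{j:\nu_j<1}|\xi_j|\gtrsim m,$$

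because $m\gtrsim J\ge J_0$. Hence (21) also holds for $V$, and $Q(U=V\in\mathcal I\mid\xi)\gtrsim1/(\lambda m)$. We must show that $\xi$ is typical with probability $\gtrsim1/\Gamma$.

Number the groups so that $\nu_1\sigma_1=\max_j\nu_j\sigma_j$, and let $K_1\ge C_1$ be a large constant. Each event $\{|\xi_j|\le3\sigma_j\}$ has probability at least $8/9$. If $\lambda\nu_1\sigma_1\le K_1\sqrt m$, these four events together make $\xi$ typical, provided $K\ge12K_1$.

Otherwise $\sigma_1\ge K_1/C_1$, by (20). Condition on values of $\xi_2,\xi_3,\xi_4$ with $|\xi_j|\le3\sigma_j$. The requirement $\lambda|\sum_j\nu_j\xi_j|\le C_1\sqrt m$ then says that $\xi_1$ lies in an interval centered within $9\sigma_1$ of zero, with half-length $C_1\sqrt m/(\lambda\nu_1)\in[1,\sigma_1]$. All such outcomes are typical. For large $K_1$, Proposition 4.4(b) applies to the binomial variable $z_1$. It shows that these outcomes have probability $\gtrsim\sqrt m/(\lambda\nu_1\sigma_1)$, which is $\gtrsim1/\Gamma$ by (20).

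*Case 2: the inequality of Case 1 fails.* Then some group, say the first, has $\nu_1<1$ and $n_1(1-q_1)\nu_1\gtrsim m$. Since $n_1\le a\lesssim m$, it follows that $a\asymp n_1\asymp m$, $\nu_1\asymp1$, $\sigma_1\asymp\sqrt m$ and $\Gamma\lesssim1$.

Write $V=\nu_1(n_1-z_1)+V'$, where $V'$ is independent of the first group. By Proposition 4.3 and (20),

$$\operatorname{Var}V'\lesssim m+\sum_j\beta_j^2\sigma_j^2\lesssim m.$$

With probability at least $1/2$, each of $V',\xi_2,\xi_3,\xi_4$ is within three standard deviations of its mean. Given such values, $V\in\mathcal I$ holds for $\gtrsim1/\lambda$ values of $z_1$, all with $|\xi_1|\lesssim\sqrt m$. By Proposition 4.4(b), these values have total probability $\gtrsim1/(\lambda\sqrt m)$. By (20), they make $\xi$ typical if $K$ is large enough. Since $U$ is independent of $V$ given $\xi$, (21) now gives (19).

*Step 4: the remaining parameters.* Keep $m$ and $\epsilon$ fixed and display only the dependence on $a$. The function $W(a)$ is nondecreasing, and (4) gives $0\le J(a)-J(a+1)\le\log2$.

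If $J(a)\ge J_0$ and $2<a<a_0$, then

$$W(a)\ge W(2)\gtrsim\frac{e^{-J(2)}}{\sqrt{J(2)}}\gtrsim\frac{e^{-J(a)}}{\sqrt{J(a)}}.$$

So the lower bound holds whenever $J\ge J_0$.

If $J(a)<J_0$, we need $W(a)\gtrsim1$. When $J(2)\ge J_0$, some $a'<a$ has $J_0\le J(a')\le J_0+\log2$, and then $W(a)\ge W(a')\gtrsim1$. When $J(2)<J_0$, Proposition 4.2(b) and $L(\epsilon)\ge\epsilon^2/2$ give $m\epsilon^2\lesssim1$. For large $m$, the central limit theorem for $P=(1/2,1/2)$ then gives $W\gtrsim1$. For bounded $m$, the choice $P=(\eta/2,1-\eta/2)$ gives $W\ge(\eta/2)^m\gtrsim1$. □

**Proof of Theorem 2.3:** Let $u,v$ attain the maximum in Proposition 4.2(b), so that $\lambda\lesssim\epsilon$. By (11) and Proposition 4.3(a), there is $\delta\ge ce^{-Cx}$ such that $h(\mu)\le\log2-\delta$ for all $\mu\le2m/a$ and all $\theta\ge\bar\psi$. With $\theta=\bar\psi+\delta a/(2m)$, the same bound holds for $\mu>2m/a$, by (3). Substituting in (4) gives $J\ge mL(\epsilon)-a\log2+a\delta/2$, which is the first inequality in (8).

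For $x\le4$, the second inequality follows from $J\le mL(\epsilon)$. For $x>4$, we have $J\ge a(x/2-\log2)\ge ax/4\ge1$. Then (12) and (13) give

$$J\le mL(\epsilon)-aH+O(1)\le mL(\epsilon)-a\log2+O(1+ae^{-cx}).$$

Finally, let $x\ge C_0\log a$ with $C_0$ large. Then $J=mL(\epsilon)-a\log2+O(1)$, $J\asymp m\epsilon^2$, and $J\ge a\log a$. Hence (7) reduces to (9). □

## Appendix

## A Proofs of propositions

**Proof of Proposition 4.1:** Let $F(y)=\prod_kg_k(y_k)$, and let $G(n)$ be the expectation of $F$ at the counts of $n$ samples. Put $r_k=g_k(y_k+1)/g_k(y_k)$. For the unit vectors $\mathbf e_k$, we have $F(y+\mathbf e_k)=F(y)r_k$ and $F(y+\mathbf e_k+\mathbf e_l)\ge F(y)r_kr_l$. The latter is an equality for $k\ne l$, and is log-convexity for $k=l$. Conditioning on the first $n$ samples gives

$$G(n+2)-2G(n+1)+G(n)\ge E\Big[F\cdot\Big(\sum_kP(k)r_k-1\Big)^2\Big]\ge0.$$

So $G$ is convex, and $G(m)\le EG(Y_m)$ by Jensen's inequality. A sample of size $Y_m$ has independent Poisson counts with means $\mu_k$, which proves the claim. □

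The proofs below use the elementary estimates

$$\begin{gathered}\Pr(Y_\mu\le\mu)\gtrsim1,\qquad\Pr(Y_\mu>\mu)\gtrsim\min\{\mu,1\},\qquad E\min\{(\mu-Y_\mu)_+,1\}\gtrsim\min\{\mu,1\},\\ E(Y_\mu-\mu)_+=E(\mu-Y_\mu)_+\gtrsim\min\{\mu,\sqrt\mu\}.\end{gathered}\tag{A.1}$$

For bounded $\mu$ they follow by considering the values $0$ and $\lfloor\mu\rfloor+1$. For large $\mu$ they follow from the central limit theorem.

**Proof of Proposition 4.2:** (a) For $0<p<1-\epsilon/2$, the maximum is at $e^u=1+\epsilon/(2p)$ and $e^{-v}=1-\epsilon/(2(1-p))$, and substitution gives the formula. For $0<p=1-\epsilon/2$, let $v\to\infty$. In all other cases both sides are infinite.

(b) If $\bar\psi\le\lambda\epsilon/2$, then $u^2/2\le\psi(u)\le\lambda$ and $v-1\le\psi(-v)\le(1-\eta/2)\lambda$. Hence $\eta\lambda/2\le1+\sqrt{2\lambda}$, so $\lambda\lesssim1$. In this range $\bar\psi\asymp\lambda^2$, and therefore $\lambda\lesssim\epsilon$. It follows that the maximum exists and is $\lesssim\epsilon^2$.

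Since $\bar\psi=\max_{p\in[0,1]}[p\psi(u)+(1-p)\psi(-v)]$, the minimax theorem and (a) identify the maximum as $L(\epsilon)$. The bounds on $J$ follow from $0\le H\le\log2$.

(c) Put $\mu=m/a$. If $J>0$, then some $u,v,\theta$ satisfy

$$\lambda t>\theta m+aH\ge a\Lambda_\mu\ge a\lambda E(\mu-Y_\mu)_+,$$

the last step by Jensen's inequality. Thus $\epsilon\mu/2>E(\mu-Y_\mu)_+\ge\mu e^{-\mu}$. As $\epsilon\le2-\eta$, this forces $\mu\gtrsim1$. Now (A.1) gives $\epsilon\mu\gtrsim\sqrt\mu$, which is the claim. □

**Proof of Proposition 4.3:** (a) The first two bounds follow from (A.1), because Poisson laws increase stochastically with the mean. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

$$\Pr(Y_\mu\le\mu)^2\le\Pr(Y_{\mu e^u}\le\mu)\exp\{\mu e^{-u}(e^u-1)^2\},$$

and this proves the third. For $\mu\le1$, the exponential factors in (10) are $\asymp1$ and $\rho_\mu^+\le\mu e^u$. This gives the statements on $q_\mu$.

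(b), (c) The variables $Y_\mu^\pm$ are Poisson variables conditioned on intervals, so their laws are log-concave. Conditioning on an upper tail cannot decrease the mean, so $\alpha_\mu\ge\mu(e^u-1)$.

The conditioning event has probability $\gtrsim1$, except for $Y_\mu^+$ with $\mu<1$. Apart from that case, absolute moments about the Poisson mean therefore grow by at most a constant factor. This gives the upper bounds in (b) and (c). In the exceptional case, $E(Y_\mu^+)^3\lesssim\mu/\rho_\mu^+\lesssim1$, which suffices.

For large $\mu$, all point probabilities of $Y_\mu^\pm$ are $\lesssim\mu^{-1/2}$, so the variances are $\gtrsim\mu$. For bounded $\mu$, the variable $Y_\mu^+$ takes the values $\lfloor\mu\rfloor+1$ and $\lfloor\mu\rfloor+2$ with probabilities $\gtrsim1$ and $\gtrsim\mu$ respectively. For bounded $\mu\ge1$, the variable $Y_\mu^-$ takes each of the values $0$ and $1$ with probability $\gtrsim1$.

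(d) The Chernoff bound gives $1-\rho_\mu^+\le e^{-\mu\psi(u)}$ and $1-\rho_\mu^-\le e^{-\mu\psi(-v)}$, which proves the first assertion. By (10) and (3),

$$q_\mu\alpha_\mu\le E(Y_{\mu e^u}-\mu)_+\le E(Y_\mu-\mu)_++\mu(e^u-1).$$

Likewise $(1-q_\mu)\beta_\mu\le E(\mu-Y_\mu)_++\mu(1-e^{-v})$. Together with Jensen's inequality $\Lambda_\mu\ge\lambda E(Y_\mu-\mu)_+$, these give the upper bound.

For the lower bound, put $g(s)=\Lambda_\mu(su,sv)$. The quantity to be estimated is $g'(1)-g(1)=\int_0^1sg''(s)\,ds$. Here $g''(s)$ is the variance of $\log f_\mu$ under the tilt $(su,sv)$. With $q_\mu$ and $Y_\mu^\pm$ taken at that tilt, (a) and (c) give

$$g''(s)\ge q_\mu u^2\operatorname{Var}Y_\mu^++(1-q_\mu)v^2\operatorname{Var}Y_\mu^-\gtrsim\lambda^2\mu\min\{\mu,1\}.\qquad\square$$

**Proof of Proposition 4.4:** The probability function $p$ of $Z$ is log-concave, hence unimodal, and $\max_np(n)\le1/\sigma$ [14, Corollary 4.3 and Theorem 1.1].

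(a) Let $d=|n-\bar z|$. For $\sigma\le1$ the claim follows from Chebyshev's inequality, and for $d\le4\sigma$ it follows from $p(n)\le1/\sigma$. Assume that $\sigma>1$ and $d>4\sigma$.

By Chebyshev's inequality, some integer $n_0$ within $2\sigma$ of $\bar z$ has $p(n_0)\ge3/(20\sigma)$. At least $d/2$ integers between $n_0$ and $n$ lie at distance at least $d/2$ from $\bar z$. Each has probability at least $\min\{p(n_0),p(n)\}$. By Chebyshev's inequality again, this minimum is at most $8\sigma^2/d^3$, which is less than $p(n_0)$. Hence $p(n)\le8\sigma^2/d^3$, and the claim follows.

(b) If $\delta_K$ is small, the Berry–Esseen theorem [15, Chapter V] shows that each of the two intervals $\bar z\pm[K\sigma,(K+1)\sigma]$ has probability at least some $c_K>0$. Each therefore contains an integer of probability at least $c_K/(\sigma+1)$. These two integers are distinct, so $\sigma\ge1/(2K+2)$. Unimodality extends the lower bound to all integers between them.

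(c) The Kolmogorov–Rogozin inequality [15, Chapter III] states that, for independent $Z_i$ and $\tau>0$,

$$\sup_y\Pr\Big(\sum_iZ_i\in[y,y+\tau]\Big)\le C\Big(\sum_i\big(1-\sup_y\Pr(Z_i\in[y,y+\tau])\big)\Big)^{-1/2}.$$

Take $\tau=d/2$, and cover the given interval by intervals of this length. □

**Proof of Proposition 4.5:** By Proposition 4.2(c), $a\lesssim m$. Put $M=K_0m(\log a)/J$, where the constant $K_0$ is fixed in Step 3. The constants that appear before that choice do not depend on $K_0$.

*Step 1: optimality conditions.* Let $H_M=\max_{0\le\mu\le M}h(\mu)\ge0$. Let $J_M\ge J$ be the supremum of $\lambda t-\theta m-aH_M$ subject to $u,v\ge0$, $\theta\ge\psi(u)$ and $\theta\ge\psi(-v)$. Wherever the objective is nonnegative, $\bar\psi\le\theta\le\lambda\epsilon/2$. By Proposition 4.2(b), the supremum is therefore attained, at a point with $0<\lambda\lesssim\epsilon$. Fix such a point.

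Call $\mu\in[0,M]$ *active* if $h(\mu)=H_M$. As a function of $(u,v,\theta)\in\mathbb R^3$, $H_M$ is the maximum of a continuous family of smooth convex functions over a compact index set. Its subdifferential is thus the convex hull of the gradients $(q_\mu\alpha_\mu,(1-q_\mu)\beta_\mu,-\mu)$ at active $\mu$ [16, Chapter VI].

Slater's condition holds. The Karush–Kuhn–Tucker conditions and Carathéodory's theorem provide active points $\nu_1,\dots,\nu_4$, weights $w_j\ge0$ and multipliers $b_\pm\ge0$ with the following properties. The two equalities in (14) hold, and $b_\pm\gamma_\pm=0$. If $t_+$ and $t_-$ denote the leftmost and rightmost expressions in (15), then $t_\pm\ge t$. Moreover $t_+=t$ if $u>0$, and $t_-=t$ if $v>0$.

For $\delta=\min\{1,m/(2a)\}\gtrsim1$ we have $\nu\min\{\nu,1\}\ge\delta(\nu-\delta)$. Hence

$$\sum_jw_j\nu_j\min\{\nu_j,1\}+b_++b_-\ge\delta(m-\delta a)\gtrsim m.\tag{A.2}$$

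*Step 2: $u\asymp v$.* This is clear if $\psi(u)=\psi(-v)$. For the other cases, put $\chi_\mu(y)=\min\{(\mu-y)_+,1\}$, so that $f_\mu(y+1)/f_\mu(y)=e^{u-\lambda\chi_\mu(y)}$. The identity $E[Y_\mu g(Y_\mu)]=\mu Eg(Y_\mu+1)$ yields

$$t_+-t_-=\sum_jw_j\nu_j\,E_{Q_{\nu_j}}\big[e^{u-\lambda\chi_{\nu_j}}-1\big]+b_+(e^u-1)-b_-(1-e^{-v}).\tag{A.3}$$

Suppose $\psi(u)<\psi(-v)$. Then $v>u$, $b_+=0$ and $t_+\ge t_-$. By (10), (3) and (A.1),

$$E_{Q_\mu}\chi_\mu\ge\tfrac12E\chi_\mu(Y_{\mu e^{-v}})\ge\tfrac12E\chi_\mu(Y_\mu)\gtrsim\min\{\mu,1\}.$$

Since $e^{u-\lambda\chi}\le e^u-c\lambda\chi$ for $\chi\in[0,1]$, (A.3) and (A.2) give $0\le m(e^u-1)-c\lambda m$. Hence $u\gtrsim\lambda$.

Suppose $\psi(u)>\psi(-v)$. Then $u\gtrsim\lambda$, $b_-=0$ and $t_+\le t_-$. Also

$$E_{Q_\mu}(1-\chi_\mu)\ge q_\mu\ge\rho_\mu^+/2\gtrsim\min\{\mu,1\}.$$

Since $e^{u-\lambda\chi}-1\ge-v+\lambda(1-\chi)$, (A.3) and (A.2) give $0\ge-mv+c\lambda m$. Hence $v\gtrsim\lambda$.

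In all cases $u,v>0$, so (15) holds.

*Step 3: removing the truncation.* The $\nu_j$ are active and $b_\pm\gamma_\pm=0$, so the left side of (16) equals $J_M$. Substituting $\lambda t=ut_++vt_-$ gives

$$J_M=\sum_jw_j\big[uq_j\alpha_j+v(1-q_j)\beta_j-\Lambda_j\big]+b_+\big[u(e^u-1)-\psi(u)\big]+b_-\big[v(1-e^{-v})-\psi(-v)\big].$$

The last two brackets are $\asymp\lambda^2$. By Proposition 4.3(d) and (A.2), $J_M\asymp\lambda^2m$. As $J_M\ge J$, we can now fix $K_0$ so that $\kappa\lambda^2M\ge\log a$.

For $\mu\ge M$, (11) and Proposition 4.3(d) give

$$e^{h(\mu)}\le e^{-\gamma_+M}+e^{-\gamma_-M}\le\frac{e^{h(M)}}{1-1/a}.$$

Therefore $H\le H_M+2/a$, and

$$J_M\ge J\ge\lambda t-\theta m-aH\ge J_M-2.$$

This proves (12) and (16). It also shows that $\lambda^2\nu_j\le\lambda^2M\lesssim\log a$.

*Step 4: proof of (13).* Choose $u',v'>0$ with $u'+v'=\lambda$ and $\psi(u')=\psi(-v')$, and call the common value $\theta'$. Then $u'\asymp v'$. Define $p$ by $p(e^{u'}-1)=(1-p)(1-e^{-v'})$, so that $p_1=\min\{p,1-p\}\gtrsim1$.

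Among pairs with sum $\lambda$, the convex function $p\psi(u)+(1-p)\psi(-v)$ is minimized at $(u',v')$. Hence $\theta-\theta'\ge p_1(\gamma_++\gamma_-)$. Put $\zeta=\log2-H_M\in[0,\log2]$. Comparing our maximizer with $(u',v',\theta')$ gives $\theta m+aH_M\le\theta'm+a\log2$, and so

$$(\gamma_++\gamma_-)\,p_1m/a\le\zeta.$$

At $\mu^*=\min\{p_1m/a,M\}$, (11) and the arithmetic–geometric mean inequality give

$$2e^{-\zeta}\ge e^{h(\mu^*)}\ge2e^{-\zeta/2}\big(1-e^{-\kappa\lambda^2\mu^*}\big).$$

Thus $\zeta\lesssim1-e^{-\zeta/2}\le e^{-\kappa\lambda^2\mu^*}\le e^{-cJ/a}+1/a$. Since $H\ge H_M$, this proves (13).

*Step 5: the size of the active points.* It remains to show that every active $\nu$ has $\lambda^2\nu\lesssim1+J/a$. We may assume that $\delta=e^{-\kappa\lambda^2\nu/2}$ is below a small constant, and in particular that $\nu\ge\lambda^{-2}$. Put $y_\pm=e^{-\gamma_\pm\nu/2}\in(0,1]$. Evaluating (11) at $\nu$ and at $\nu/2$ gives

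$$y_+^2+y_-^2\ge e^{H_M}\ge(y_++y_-)(1-\delta).\tag{A.4}$$

Hence $y_\pm(1-y_\pm)\le2\delta$, so each of $y_+,y_-$ is at most $4\delta$ or at least $1-4\delta$.

Suppose one of them is at most $4\delta$. With $\gamma_0=\theta-\bar\psi=\min\{\gamma_+,\gamma_-\}$, (A.4) gives

$$1\le e^{H_M}\le e^{-\gamma_0\nu}+16\delta^2.\tag{A.5}$$

We have $f_\mu(y)\ge e^{u(y-\mu)}+v(\mu-y)_+$ and $f_\mu(y)\ge e^{v(\mu-y)}+u(y-\mu)_+$. At $\mu=\lambda^{-2}$ we have $\mu\gtrsim1$ and $\mu\bar\psi\lesssim1$, so (A.1) yields

$$e^{\Lambda_\mu}\ge e^{\mu\bar\psi}+\min\{u,v\}\,E(Y_\mu-\mu)_+\ge(1+c)e^{\mu\bar\psi}.$$

As $\mu\le\nu\le M$, it follows that $e^{H_M}\ge(1+c)e^{-\gamma_0\nu}$. For small $\delta$ this contradicts (A.5).

So both $y_+$ and $y_-$ are at least $1-4\delta$, and (A.4) gives $e^{H_M}\ge2-10\delta$. On the other hand, the equalities in (14) show that some $\nu_j$ is at most $m/a$. For this $j$, Proposition 4.3(a) gives

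$$e^{H_M}=e^{h(\nu_j)}\le1+\rho^+_{\nu_j}\le2-ce^{-C\lambda^2m/a}.$$

Hence $\delta\gtrsim e^{-CJ/a}$, that is, $\lambda^2\nu\lesssim1+J/a$. □

## References

[1] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. J. Weinberger, "Inequalities for the $L_1$ Deviation of the Empirical Distribution", *HP Labs Tech. Rep.* HPL-2003-97 (R.1), 2003.

[2] I. Vajda, "Note on Discrimination Information and Variation", *IEEE Trans. Inform. Theory*, vol. 16, pp. 771–773, 1970.

[3] A. A. Fedotov, P. Harremoës, F. Topsøe, "Refinements of Pinsker's Inequality", *IEEE Trans. Inform. Theory*, vol. 49, pp. 1491–1498, 2003.

[4] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[5] L. Devroye, "The Equivalence of Weak, Strong and Complete Convergence in $L_1$ for Kernel Density Estimates", *Ann. Statist.*, vol. 11, pp. 896–904, 1983.

[6] D. Berend, P. Harremoës, A. Kontorovich, "Minimum KL-Divergence on Complements of $L_1$ Balls", *IEEE Trans. Inform. Theory*, vol. 60, 2014. arXiv:1206.6544.

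[7] J. Mardia, J. Jiao, E. Tánczos, R. D. Nowak, T. Weissman, "Concentration Inequalities for the Empirical Distribution of Discrete Distributions: Beyond the Method of Types", *Information and Inference*, vol. 9, 2020. arXiv:1809.06522.

[8] R. Agrawal, "Finite-Sample Concentration of the Multinomial in Relative Entropy", *IEEE Trans. Inform. Theory*, vol. 66, 2020. arXiv:1904.02291.

[9] F. R. Guo, T. S. Richardson, "Chernoff-Type Concentration of Empirical Probabilities in Relative Entropy", *IEEE Trans. Inform. Theory*, vol. 67, 2021. arXiv:2003.08614.

[10] J. Beirlant, L. Devroye, L. Györfi, I. Vajda, "Large Deviations of Divergence Measures on Partitions", *J. Statist. Plann. Inference*, vol. 93, pp. 1–16, 2001.

[11] S. M. Mirakhmedov, "The Probabilities of Large Deviations for a Certain Class of Statistics Associated with Multinomial Distribution", *ESAIM: Probab. Statist.*, vol. 24, pp. 581–606, 2020.

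[12] R. R. Bahadur, R. Ranga Rao, "On Deviations of the Sample Mean", *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

[13] T. Dang, W. McKelvie, P. Valiant, H. Wang, "Improving Pearson's Chi-Squared Test: Hypothesis Testing of Distributions – Optimally", arXiv:2310.09408, 2023.

[14] S. G. Bobkov, A. Marsiglietti, J. Melbourne, "Concentration Functions and Entropy Bounds for Discrete Log-Concave Distributions", *Combin. Probab. Comput.*, vol. 31, 2022. arXiv:2007.11030.

[15] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[16] J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Springer, 1993.
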